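# Uniform-in-Time Finite-Sample Approximation of Adaptive Perturbed Wasserstein Gradient Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hessian-guided perturbed Wasserstein gradient flow (PWGF) minimizes a nonconvex function of a probability measure by interrupting the gradient flow with Gaussian jumps. The existing finite-particle guarantee requires prescribed jump times, a horizon below $N^{1/4}$, and hypotheses on the realized trajectory. We remove all three restrictions for generic objectives built from finitely many two-homogeneous features. For every smooth outer loss bounded below and an open dense set of regularizers, the following holds with high probability for restarted PWGF. The population and the $N$-particle system, each running its own tests, jump at exactly the same times and converge exponentially to the same strict local minimizer. For all time, their objective values differ by $O(N^{-1/2})$, and paired particles differ by $O(N^{-1/4})$ in root mean square. Neither exponent can be improved on this class. Single particles can amplify errors exponentially, so the proof bounds the amplification averaged over particles, using shadowing and Yomdin's volume estimates.

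## 1 Introduction

We consider particle methods for the nonconvex problem
$$\min_{\mu\in\mathcal P_2(\mathbb R^d)}F(\mu).$$
The basic dynamics is the Wasserstein gradient flow
$$\partial_t\mu_t=\nabla\cdot\big(\mu_t\nabla_WF(\mu_t)\big),$$
which describes the training of infinitely wide two-layer networks (Chizat and Bach, 2018). For nonconvex losses it can stall at saddle points (Kim and Suzuki, 2024). The PWGF of Yamamoto et al. (2025), modeled on Jin et al. (2017), waits for a small gradient, moves the measure along a Gaussian field shaped by the Hessian, and tests whether the objective then decreases.

Kawata et al. (2026) compare this flow with its $N$-particle implementation. They prescribe a common jump schedule and work on horizons below $N^{1/4}$. They also assume a bound on the curvature accumulated along the reference path, and a non-spikiness condition stating that the error is not carried by a few particles. They leave open both the derivation of these conditions from the model and the synchronization of adaptive jumps. The underlying question is:

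> *Does the adaptive particle algorithm follow its population limit for all time, under assumptions on the model alone?*

We show that it does for generic two-homogeneous models.

**Contributions.**

1. **Tracking for all time.** For an open dense class of objectives (Proposition 3.2), the two adaptive systems make the same jumps. The objective error is $O(N^{-1/2})$ and the paired error is $O(N^{-1/4})$ on all of $[0,\infty)$ (Theorem 3.3).

2. **Convergence to a common local minimizer.** Both systems converge exponentially to the same state. It is a strict local minimizer against all weakly small changes, including the creation of mass in new directions. The required number of particles does not depend on the target accuracy.

3. **Sharpness.** A planar model shows that both exponents are optimal. In it, the curvature and non-spikiness conditions fail by polynomial factors while tracking holds (Proposition 4.1). These conditions therefore cannot be derived in general.

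**Relation to prior work.** The escape theorems of Yamamoto et al. (2025) and Lascu and Suzuki (2026) assume that the spatial part of the Hessian vanishes with the gradient. This fails at every nonzero stationary state in our class.

Uniform-in-time propagation of chaos is known for convex objectives with diffusion (Chen et al., 2025). Without diffusion, Glasgow et al. (2025) reach polynomial horizons under local curvature conditions. Glasgow and Bruna (2026) reach all times for the squared loss when the square root of the excess loss is integrable. In our setting the loss is nonconvex and the spatial Hessian does not decay.

For convex losses, Chizat and Bach (2018) and Petit et al. (2026) characterize limits of the population flow, and Chizat (2022) proves linear convergence near nondegenerate sparse minimizers. Lemma A.3 is the escape argument of Chizat and Bach, and Lemmas A.1–A.2 are nonconvex analogues of Chizat's local estimates. The reference-particle coupling follows Sznitman (1991) and Kawata et al. Random thresholds are a standard device in replicable algorithms (Impagliazzo et al., 2022). We are not aware of an earlier use of shadowing and Yomdin theory for propagation of chaos.

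**Scope.** The features are two-homogeneous and finite in number, so our class neither contains nor is contained in that of Kawata et al. We restart PWGF with decreasing tolerances, randomize its thresholds, and clip very large jumps. Constants depend on the model, including its dimension, and are not explicit.

## 2 Coupled adaptive dynamics

### 2.1 Homogeneous moment objectives

Let $d\ge2$, let $\mathbb S$ be the unit sphere of $\mathbb R^d$, and let $\sigma$ be its uniform law. We identify a smooth function on $\mathbb S$ with its extension $f(x)=|x|^2f(x/|x|)$. The Euclidean gradient $\nabla f$ is globally Lipschitz, and $\nabla f(u)=2f(u)u+\nabla_{\mathbb S}f(u)$ for $u\in\mathbb S$.

**Assumption 2.1.** The objective is
$$F(\mu)=G(M(\mu))+\int R\,d\mu,\qquad M(\mu)=\int\phi\,d\mu .$$
Here $G\in C^\infty(\mathbb R^q)$ is bounded below, $R\in C^\infty(\mathbb S)$ is positive, and $\phi\in C^\infty(\mathbb S;\mathbb R^q)$ has linearly independent components. The initial law $\mu_0$ lives on $\mathbb S$ and has a density bounded above and away from zero.

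Linear independence is no restriction. For an example, let $M(\mu)$ list the outputs of a smooth two-homogeneous mean-field layer on a finite data set. Then $G$ may be a matrix-factorization loss or the loss of further smooth layers, and a constant $R$ is weight decay.

Set
$$V_m=R+\langle\nabla G(m),\phi\rangle,\qquad \mathcal D(\mu)=\int|\nabla V_{M(\mu)}|^2d\mu,\qquad \Sigma(\mu)=\int \mathrm D\phi\,\mathrm D\phi^\top d\mu .$$
The flow moves each point by $\dot x=-\nabla V_{M(\mu_t)}(x)$, and $\mathcal D$ is the squared gradient norm. The integral part $H_\mu$ of the Hessian has kernel $\mathrm D\phi(x)^\top A\,\mathrm D\phi(y)$, where $A=\nabla^2G(M(\mu))$. The Hessian-guided field, whose covariance is $H_\mu^2$, is
$$\xi_\mu(x)=\mathrm D\phi(x)^\top A\,\Sigma(\mu)^{1/2}g,\qquad g\sim N(0,I_q).$$

All these objects depend on $\mu$ only through its *state*, the finite measure $\nu=\int|x|^2\delta_{x/|x|}\,\mu(dx)$ on $\mathbb S$. We also write $F(\nu)$, $M(\nu)$, and so on. States carry the weak topology.

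### 2.2 Restarted PWGF

Fix $\rho_0>0$ with $\rho_0\operatorname{Lip}(\mathrm D\phi)\le1/2$. For $\ell\ge1$, put $\eta_\ell=2^{-\ell}$. Draw independent $g_\ell\sim N(0,I_q)$ and thresholds $\varepsilon_\ell,\varepsilon_\ell'$ uniform on $[8^{-\ell},2\cdot8^{-\ell}]$. Stage $\ell$ has three steps.

1. **Flow.** Inspect the flow at each integer time after the start of the stage. Stop at the first such time $t_\ell$ with $\sqrt{\mathcal D}\le\varepsilon_\ell$.
2. **Trial.** Apply $x\mapsto x+\mathrm D\phi(x)^\top z$, where $z$ is the projection of $\eta_\ell A\Sigma^{1/2}g_\ell$ onto the ball of radius $\rho_0$. Then flow for time $\ell$.
3. **Test.** Accept the trial if $F$ is now more than $\varepsilon_\ell'$ below its pre-jump value. Otherwise discard it and return to the pre-jump measure and the time $t_\ell$.

The original algorithm stops at a failed test, whereas this one continues with smaller tolerances. The resulting path consists of gradient flow and accepted jumps.

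### 2.3 Particles, reference particles, and tracking metric

Let $\mu_t$ be the path started from $\mu_0$. Draw $U_1,\dots,U_N$ i.i.d. from $\mu_0$, independently of the variables above. The particle system $(X_t^i)$ is the same algorithm started from $N^{-1}\sum_i\delta_{U_i}$, and $\rho_t^N$ is its empirical measure. It shares $(g_\ell,\varepsilon_\ell,\varepsilon'_\ell)$ with the population, but computes its drift, covariance, and tests from $\rho_t^N$ alone.

Let $\Phi_t$ be the population transport map and set $Y_t^i=\Phi_t(U_i)$. Given the shared variables, the $Y_t^i$ are i.i.d. with law $\mu_t$. Writing $\langle\cdot\rangle_N$ for the average over $i$, the paired error is
$$r_t=\big\langle|X_t-Y_t|^2\big\rangle_N^{1/2}.$$

## 3 Uniform-in-time tracking theory

### 3.1 Regular objectives

Let $F^+(b)$ be the maximum of $F$ over states of mass at most $b$. Every stage begins with $F\le F^+(1)$, so pre-jump states have mass at most $b_1=(F^+(1)-\inf G)/\min R$. A jump multiplies the mass by at most $9/4$. Hence both systems, including their trials, stay in the compact set
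$$\mathcal N=\{\nu:F(\nu)\le F^+(9b_1/4)\}.$$

A state is *stationary* if $\mathcal D(\nu)=0$. Its *potential* is $V=V_{M(\nu)}$. If $\nu=\sum_{j\le k}|x_j|^2\delta_{x_j/|x_j|}$ has $k$ atoms, its full Hessian $\mathcal H$ is the Hessian of
$$f_k(x_1,\dots,x_k)=G\Big(\sum_j\phi(x_j)\Big)+\sum_jR(x_j).$$
With $B=[\mathrm D\phi(x_1)\cdots\mathrm D\phi(x_k)]$,
$$\mathcal H=H'+H,\qquad H'=\operatorname{diag}\big(\nabla^2V(x_j)\big),\qquad H=B^\top AB,\qquad BB^\top=\Sigma. \tag{1}$$

A function on $\mathbb S$ is *Morse–Smale* if its critical points are nondegenerate and the stable and unstable manifolds of its gradient flow meet transversally.

**Definition 3.1 (Regular objective).** $F$ is *regular* if each stationary $\nu\in\mathcal N$, with potential $V$, satisfies the following.

- **(R1)** The set $\{u\in\mathbb S:\nabla V(u)=0\}$ is finite and equals $\operatorname{supp}\nu$.
- **(R2)** Its points are nondegenerate critical points of $V|_{\mathbb S}$.
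- **(R3)** $\mathcal H$ is invertible.
- **(R4)** If $V\ge0$ and $\mathcal H\succ0$, then $V|_{\mathbb S}$ is Morse–Smale.

The zero state is allowed, with $k=0$. A stationary state is a *growth state* if $\min_{\mathbb S} V<0$. It is a *saddle* if $V\ge0$ and $\mathcal H$ has a negative eigenvalue. It is *stable* if $V\ge0$ and $\mathcal H\succ0$.

**Proposition 3.2 (Regularity is generic).** *For every $\phi$ and $G$, the regularizers $R$ that make $F$ regular form an open dense subset of the positive functions in $C^\infty(\mathbb S)$.*

### 3.2 Main theorem

**Theorem 3.3 (Adaptive tracking for all time).** *Let Assumption 2.1 hold and let $F$ be regular. There are $C,c>0$, depending only on $(\phi,G,R,\mu_0)$, such that for all $p\in(0,1/2)$ and $N\ge p^{-C}$, the following hold together with probability at least $1-p$.*

**(a)** *The two systems accept jumps at exactly the same times. There are at most $C$ such times, all before $C\log(1/p)$.*

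**(b)** *Their states converge to the same stable state $\nu_*$, which is a strict local minimizer of $F$ among all states. For every $t\ge0$,*
$$|F(\mu_t)-F(\nu_*)|+|F(\rho_t^N)-F(\nu_*)|\le p^{-C}e^{-ct}.$$

**(c)** *The errors satisfy*
$$\sup_{t\ge0}\Big(|F(\rho^N_t)-F(\mu_t)|+|M(\rho^N_t)-M(\mu_t)|\Big)\le p^{-C}N^{-1/2},\qquad \sup_{t\ge0}r_t\le p^{-C}N^{-1/4}.$$

**Finite particles leave no error floor.** The limit in (b) is exact at finite $N$. It is a global minimizer whenever $F$ has no spurious local minimizers among states. At most $t$ trials start before time $t$, so accuracy $\epsilon$ costs total flow time $O(\log^2(1/(p\epsilon)))$, including discarded trials.

**The exponent $1/4$ comes from separatrices.** In Kawata et al. it arises from the square root of a covariance mismatch. That loss does not occur here. Instead, a drift error of order $N^{-1/2}$ can send a fraction $N^{-1/2}$ of the particles to the wrong side of a separatrix.

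## 4 Sharpness in a planar model

Let $\kappa_t$ be the least eigenvalue of the block matrix
$$\big[N^{-1}\mathrm D\phi(Y_t^i)^\top A\,\mathrm D\phi(Y_t^j)+\delta_{ij}\nabla^2V_{M(\mu_t)}(Y_t^i)\big]_{i,j\le N}.$$
Define
$$\mathfrak C_t=\int_0^te^{-\int_s^t\kappa_v\,dv}ds,\qquad \mathfrak S_t=\langle|X_t-Y_t|^3\rangle_N/r_t^3 .$$
The hypotheses of Kawata et al. require $\mathfrak C_t=O(N^{1/4})$ and $\mathfrak S_t=O(1)$.

Take $d=2$, $\mu_0=\sigma$, and, in terms of the angle $\alpha$,
$$\phi=\sin\alpha,\qquad G(m)=\beta m^2/2,\qquad R=2+\cos k\alpha. \tag{2}$$
At $t=0$ the objective error has order $N^{-1/2}$, by the central limit theorem.

**Proposition 4.1 (Spiky errors and uncontrolled curvature).** *For every $\epsilon>0$ there are $k\in\mathbb N$ and $\beta>0$ such that (2) is regular and the following holds. For all large $N$ there is a time $t_N=O(\log N)$ at which, with probability at least $1/2$,*
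$$r_{t_N}\ge N^{-1/4-\epsilon},\qquad \mathfrak S_{t_N}\ge N^{1/4-\epsilon},\qquad \mathfrak C_{t_N}\ge N^{1/2-\epsilon}.$$

## 5 Cited results and proof overview

### 5.1 Results from smooth dynamics

**Fact 5.1 (Kupka–Smale density and openness).** The Morse–Smale functions are open and dense in $C^\infty(\mathbb S)$ (Banyaga and Hurtubise, 2004, Chapter 6; Palis, 1969).

**Fact 5.2 (Lipschitz shadowing).** Let $f$ be the time-one map of a Morse–Smale gradient flow. There are $C_{\rm sh},\epsilon_0>0$ such that every sequence with $\operatorname{dist}(u_{i+1},f(u_i))\le\epsilon\le\epsilon_0$ stays within $C_{\rm sh}\epsilon$ of an orbit of $f$. This holds because $f$ is structurally stable (Palis and Smale, 1970; Pilyugin, 1999, Section 2.2).

**Fact 5.3 (Yomdin–Gromov reparametrization).** Suppose the derivatives of orders $1,\dots,s$ of $h:[0,1]^n\to\mathbb R^d$ are bounded by $K\ge1$. Then the preimage of any unit ball is covered by the images of at most $C(s,n,d)K^{n/s}$ maps $\varphi:[0,1]^n\to[0,1]^n$ such that the derivatives of orders $1,\dots,s$ of $h\circ\varphi$ are bounded by $1$ (Yomdin, 1987; Gromov, 1987, Section 3).

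### 5.2 Proof sketch

**Reaching a stable state (Appendices A.2–A.3).** The population has mass in every direction, so it leaves each growth state without help. At any other stationary state $H'\succeq0$. Every unstable direction is then seen by $H$, and hence by the Gaussian jump. A stable state is reached by time $O(\log(1/p))$.

**Synchronization (Appendix A.4).** Up to that time, Grönwall's inequality loses only a power of $1/p$. Random thresholds give every decision a margin that is also a power of $p$.

**Averaged stability (Appendix A.5).** Afterwards, some particles still pass near unstable critical points of the limiting potential. Shadowing converts their accumulated drift error into an error in the starting point. Yomdin's lemma shows that the average effect of such an error grows subexponentially.

**Closure (Appendix A.6).** Particles still in transit have exponentially small weight. This decay beats the subexponential growth and closes the feedback loop at the scale $N^{-1/2}$.

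## 6 Conclusion

For generic two-homogeneous moment objectives, finitely many particles reproduce adaptive population PWGF for all time at optimal rates, and they reach the same local minimizer.

**Limitations & future directions.** We do not claim polynomial dependence on the dimension. A given objective, for instance one with a continuous symmetry, may need an arbitrarily small change of $R$ to become regular. Infinitely many moments and nonhomogeneous features are not covered. In the latter case cluster masses are not optimized by the flow, so stationary states form continua.

## Appendix A: The Uniform Comparison Argument

### A.1 Notation and basic estimates

Constants $C,c>0$ depend only on $(\phi,G,R,\mu_0)$ and may change between lines. The norm $\|\cdot\|_*$ dual to $C^1(\mathbb S)$ metrizes weak convergence of states of bounded mass.

The flow is an ODE in $L^2$ of the initial law, and its right side is Lipschitz on bounded sets. Along it,
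$$\dot F=-\mathcal D,\qquad|\dot{\mathcal D}|\le C\mathcal D,\qquad\|\dot\nu\|_*\le C\sqrt{\mathcal D}. \tag{3}$$
With $u=x/|x|$ and $m=M(\nu)$, each point obeys
$$\dot u=-\nabla_{\mathbb S}V_m(u),\qquad \tfrac{d}{dt}\log|x|=-2V_m(u). \tag{4}$$

A jump map is one-homogeneous, and both it and its inverse are $2$-Lipschitz. At most $t$ jumps occur by time $t$. Hence $\Phi_t$ and $\Phi_t^{-1}$ are one-homogeneous and $e^{Ct}$-Lipschitz, and likewise for the particle system. Given the shared variables, the population state $\nu_t$ and the particles therefore satisfy
$$e^{-Ct}\le|X^i_t|,|Y^i_t|\le e^{Ct},\qquad \operatorname{Law}(Y^i_t/|Y^i_t|)\le Ce^{Ct}\sigma,\qquad\nu_t\ge ce^{-Ct}\sigma. \tag{5}$$
The same bounds hold during trials.

### A.2 Coordinates near a stationary state

Fix a stationary $\nu_*=\sum_{j\le k}w_j\delta_{u_j}\in\mathcal N$, with moment vector $m_*$ and potential $V_*$.

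Call a smooth function $f$ *flat* if $\nabla f(u_j)=0$ for all $j$. Its value and spherical gradient then vanish at each $u_j$. In particular $V_*$ is flat. By (R1) and (R2), $|\nabla V_*(u)|\ge c|u-u_j|$ near $u_j$, and $|\nabla V_*|\ge c$ on the rest of $\mathbb S$. By homogeneity, every flat $f$ satisfies $|\nabla f|\le C|\nabla V_*|$ on $\mathbb R^d$, and
$$|f(x)|\le C|\nabla V_*(x)|^2,\qquad |f(x)-f(y)|\le C\big(|\nabla V_*(x)|+|\nabla V_*(y)|\big)|x-y|. \tag{6}$$
For the second bound, use Taylor's formula when $|x-y|$ is smaller than the bracket, and the first bound otherwise.

Choose smooth cutoffs $\chi_j$ with disjoint supports, equal to $1$ on a ball $\mathsf B_j$ about $u_j$. Put $\psi(u)=(\chi_j(u)u)_{j\le k}\in\mathbb R^{dk}$. Every smooth function on $\mathbb S$ is a linear form in $\psi$ plus a flat function. Decompose in this way the components of $R$, $\phi$, $\mathrm D\psi\,\nabla R$ and $\mathrm D\psi\,\mathrm D\phi^\top$, and collect the flat parts in a vector $\zeta$. Define
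$$b=\int\psi\,d\nu,\qquad a=\int\zeta\,d\nu,\qquad Q=\int|\nabla V_*|^2d\nu ,$$
and let $b_*$ be the value of $b$ at $\nu_*$. Then $|a|\le CQ$. Both $M(\nu)$ and $\int R\,d\nu$ are linear in $(b,a)$. Along the flow,
$$\dot b=-\int \mathrm D\psi\,\nabla V_{M(\nu)}\,d\nu=\mathcal B(b,a)$$
for a smooth map $\mathcal B$ with $\mathcal B(b_*,0)=0$.

Consider $k$-atom states with $x$ near $x_*=(\sqrt{w_j}u_j)_j$. There $b(x)=(|x_j|x_j)_j$ is a local diffeomorphism, $a(x)=O(|x-x_*|^2)$, and $\mathcal B(b(x),a(x))=-\mathrm Db(x)\nabla f_k(x)$. Differentiating at $x_*$ gives
$$\partial_b\mathcal B(b_*,0)=-\mathrm Db(x_*)\,\mathcal H\,\mathrm Db(x_*)^{-1}. \tag{7}$$

**Lemma A.1 (Error bound).** *In a neighborhood of $\nu_*$,*
$$Q+|b-b_*|^2+|F(\nu)-F(\nu_*)|\le C\mathcal D(\nu).$$
*Consequently $\mathcal N$ contains finitely many stationary states. If $\mathcal C$ is their set of objective values, then $\operatorname{dist}(F,\mathcal C)\le C\mathcal D$ on $\mathcal N$.*

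*Proof.* Cauchy–Schwarz gives $|\mathcal B(b,a)|\le C\sqrt{\mathcal D}$. By (7) and (R3),
$$|b-b_*|+|m-m_*|\le C(\sqrt{\mathcal D}+Q).$$
Hence $Q\le2\mathcal D+C|m-m_*|^2\le C\mathcal D+CQ^2$. Since $Q$ is small near $\nu_*$, we get $Q\le C\mathcal D$. Moreover,
$$F(\nu)-F(\nu_*)=\int V_*\,d\nu+O(|m-m_*|^2),$$
and the integral is $O(Q)$ by (6). This proves the bound.

If $\mathcal D=0$ near $\nu_*$, then $Q=0$ and $b=b_*$, so $\nu=\nu_*$. Stationary states are thus isolated, and compactness gives the remaining claims. ∎

Suppose now that $\nu_*$ is stable. Give $\mathbb R^{dk}$ the Euclidean norm $\|\cdot\|=|\mathrm Db(x_*)^{-1}\cdot|$, in which (7) is symmetric and negative definite. Any two flows near $\nu_*$ then satisfy
$$\tfrac d{dt}\|b-b'\|^2\le-c\|b-b'\|^2+C|a-a'|^2. \tag{8}$$

**Lemma A.2 (Trapping at a stable state).** *There are $K_0,c_0>0$ such that $\mathcal E=\int V_*d\nu+K_0\|b-b_*\|^2$ has the following property for all small $\delta_1>0$. Any flow with $\mathcal E(\nu_0)\le\delta_1$ satisfies $\mathcal E(\nu_t)\le e^{-2c_0t}\mathcal E(\nu_0)$, and each of its points satisfies*
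$$|x_t|\le C|x_0|,\qquad|\nabla V_*(x_t)|+|\dot x_t|\le C|x_0|e^{-c_0t}. \tag{9}$$
*On $\{\mathcal E\le\delta_1\}$ we have $\mathcal D+|F-F(\nu_*)|+\|\nu-\nu_*\|_*^2\le C\mathcal E$, and $\nu_*$ is the unique minimizer of $F$.*

*Proof.* Since $V_*\ge0$ has a Lipschitz gradient, $|\nabla V_*|^2\le CV_*$. With (6), this gives $V_*\asymp|\nabla V_*|^2$. The bounds by $C\mathcal E$ follow. Along the flow,
$$\tfrac d{dt}V_*(x)=-\nabla V_*(x)\cdot\nabla V_m(x)\le-cV_*(x)+C|m-m_*|^2|x|^2. \tag{10}$$

Integrate (10) over the measure and use $|m-m_*|\le C(\|b-b_*\|+Q)$. Add $K_0$ times (8) with $(b',a')=(b_*,0)$. For large $K_0$ this gives $\dot{\mathcal E}\le-c\mathcal E+C\mathcal E^2$, and hence exponential decay when $\delta_1$ is small.

On $\mathbb S$ we have $V_m\ge-C|m-m_*|$, whose right side is integrable in time. So (4) gives $|x_t|\le C|x_0|$. Then (10) gives (9), after decreasing $c_0$.

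Every flow in $\{\mathcal E\le\delta_1\}$ converges to $\nu_*$, and $F$ strictly decreases along it unless it starts at $\nu_*$. This proves minimality. ∎

### A.3 The population reaches a stable state

We fix three constants in order. First take $\delta$ so that the closed $\delta$-balls about the stationary states are disjoint and Lemmas A.1 and A.3 hold in them. Next take $\delta_1$ so that each trap $\{\mathcal E\le\delta_1\}$ lies in its ball and (8), Lemma A.2 and Lemma A.8 apply in it. Finally take a large stage index $\ell_0$.

**Lemma A.3 (Leaving a growth state).** *For small $\delta$, if the population flows without jumps in the $\delta$-ball of a growth state during $[s,s')$, then $s'\le C(1+s)$.*

*Proof.* By Sard's theorem, choose a regular value $-\theta\in(\min_{\mathbb S} V_*,0)$ of $V_*|_{\mathbb S}$. Put $W=\{u\in\mathbb S:V_*(u)\le-\theta\}$. For small $\delta$, the angular field in (4) points into $W$ on its boundary, and $V_m\le-\theta/2$ on $W$. By (4) and (5),
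$$\nu_t(W)\ge e^{2\theta(t-s)}\nu_s(W)\ge c\,e^{2\theta(t-s)-Cs}.$$
The total mass is bounded, which gives the claim. ∎

**Lemma A.4 (The Hessian-guided jump sees every saddle).** *Let $\ell\ge\ell_0$. If the pre-jump state of stage $\ell$ lies in the $\delta$-ball of a saddle, the trial is accepted with conditional probability at least $1/2$.*

*Proof.* **Step 1: the noise excites an unstable direction.** Since $V_*\ge0$ vanishes at the atoms, $H'\succeq0$. Let $v$ be a unit vector with $\mathcal Hv=-\lambda v$ and $\lambda>0$. Then $\langle v,Hv\rangle\le-\lambda$, so $|Hv|\ge\lambda$.

By (1), the vector $\xi=B^\top A\Sigma^{1/2}g$, evaluated at $\nu_*$, has covariance $H^2$. Thus $\langle v,\xi\rangle\ne0$ almost surely, and
$$q_\tau(g):=\langle\xi,\mathcal He^{-2\tau\mathcal H}\xi\rangle\le-\lambda e^{2\lambda\tau}\langle v,\xi\rangle^2+\|\mathcal H\||\xi|^2\longrightarrow-\infty\qquad(\tau\to\infty).$$
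Fix $\tau$ and a bounded set of $g$, of probability at least $1/2$, on which $q_\tau\le-2$.

**Step 2: compare with a trial from $\nu_*$.** Let $\mu$ be the pre-jump measure and $\nu$ its state. Define $\Pi(x)=\sqrt{w_j/\nu(\mathsf B_j)}\,|x|u_j$ if $x/|x|\in\mathsf B_j$, and $\Pi(x)=0$ otherwise. Then $\Pi_\#\mu$ has state $\nu_*$. Since $|\nu(\mathsf B_j)-w_j|\le|b-b_*|+CQ$, Lemma A.1 gives
$$\|\Pi-\mathrm{Id}\|_{L^2(\mu)}\le C\sqrt{\mathcal D}\le C8^{-\ell}.$$

Apply the same jump vector $z$ to $\mu$ and to $\Pi_\#\mu$, and flow for time $\tau$. By Lipschitz continuity in $L^2$, the final objectives differ by $O(8^{-\ell})$. The second trial is the gradient flow of $f_k$ from $x_*+B^\top z$, so its final objective is
$$F(\nu_*)+\tfrac12\langle B^\top z,\mathcal He^{-2\tau\mathcal H}B^\top z\rangle+O(|z|^3).$$

**Step 3: pass the test.** On the chosen set of $g$, clipping is inactive for large $\ell$, and $B^\top z/\eta_\ell\to\xi$ uniformly. Also $8^{-\ell}=\eta_\ell^3$ and $|F(\nu)-F(\nu_*)|\le C\eta_\ell^6$. The decrease at time $\tau$ is therefore at least $\eta_\ell^2-o(\eta_\ell^2)>\varepsilon'_\ell$. For $\ell\ge\tau$, the rest of the trial only increases it. ∎

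**Lemma A.5 (Structure of the stages).** *In either system, the pre-jump state of each stage $\ell\ge\ell_0$ lies within $\delta/2$ of a stationary state. Write $F_*^\ell$ for the value of that stationary state.*

1. *$F_*^\ell$ is nonincreasing. If $F_*^{\ell+1}=F_*^\ell$, then trial $\ell$ is discarded and the path stays in one $\delta$-ball during $[t_\ell,t_{\ell+1})$.*
2. *At most $\ell_0+|\mathcal C|$ trials are accepted, and $\ell\le t_\ell\le C\ell$.*
3. *If the stationary state is stable and $|g_j|\le2^{j/2}$ for all $j\ge\ell$, then all trials from $\ell$ on are discarded and $\mathcal E\le\delta_1/2$ from time $t_\ell$ on.*

*Proof.* By compactness, $\mathcal D\ge c$ on $\mathcal N$ outside the open $\delta/2$-balls. This locates the pre-jump state. By Lemma A.1, its objective is within $C64^{-\ell}\le8^{-\ell}/4$ of $F_*^\ell$.

**Step 1: monotonicity.** Pre-jump objectives are nonincreasing, and the gaps in $\mathcal C$ exceed $8^{-\ell_0}$. So $F_*^\ell$ is nonincreasing. An accepted trial lowers $F$ by more than $8^{-\ell}$, and hence lowers $F^\ell_*$ strictly. This bounds the number of accepted trials.

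If $F_*^{\ell+1}=F_*^\ell$, the flow between the two triggers dissipates at most $8^{-\ell}$. By (3), moving from distance $\delta/2$ to distance $\delta$ dissipates a fixed positive amount. This proves item 1.

**Step 2: the clock.** Suppose an inspection fails in one of the first $\ell$ stages. By (3), $\mathcal D\ge c64^{-\ell}$ during the preceding unit of time. During that time,
$$-\dot F\ge c\max\{64^{-\ell},\operatorname{dist}(F,\mathcal C)\}.$$
Since $F$ is nonincreasing across the flow phases, the number of failed inspections is at most
$$C\int_{\min_{\mathcal N}F}^{\max_{\mathcal N}F}\frac{dy}{\max\{64^{-\ell},\operatorname{dist}(y,\mathcal C)\}}\le C\ell .$$
There are also $\ell$ successful inspections, and boundedly many accepted trials, each of length at most $\ell$. This proves item 2.

**Step 3: trapping.** Lemma A.1 gives $\mathcal E\le\delta_1/2$ at $t_\ell$. The flow preserves this bound. A jump with $|z|\le C2^{-j/2}$ then leaves $\mathcal E\le\delta_1$, so the trial ends with $F\ge F(\nu_*)$. Its decrease is at most $8^{-j}/4$, and it is discarded. ∎

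**Lemma A.6 (A good population event).** *There is an integer $K_1$ such that, for $L\ge\ell_0$ and $L'=K_1L$, the following event $\Omega_L$ has probability at least $1-C2^{-L}$.*

- *$|g_\ell|\le2^{\ell/2}$ for all $\ell\ge L$.*
- *The population's pre-jump state at stage $L'$ is within $\delta$ of a stable state.*
- *In stages $1,\dots,L'$, every quantity that the population tests differs from its threshold by at least $32^{-L'}$.*

*Proof.* The first item follows from Markov's inequality.

For the second, put $n=|\mathcal C|$, $L_i=K^iL$ and $K_1=K^n$, with $K\ge2$ a large integer. By monotonicity, $F_*^{L_i}=F_*^{L_{i+1}}$ for some $i<n$. The path then stays in one $\delta$-ball, without jumps, during $[t_{L_i},t_{L_{i+1}})$. There are three cases.

- If its center is a growth state, Lemmas A.3 and A.5 give $KL_i\le t_{L_{i+1}}\le C(1+L_i)$. This is impossible for large $K$.
- If its center is a saddle, then $L$ consecutive trials near a saddle were discarded. By Lemma A.4 and a union bound over $i$, this has probability at most $n2^{-L}$.
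- If its center is stable, Lemma A.5(3) keeps the path there through stage $L'$.

For the third item, condition on the stages before $\ell$. The gradient norms at the next $CL'$ integer times of the unperturbed flow are then fixed before $\varepsilon_\ell$ is drawn. Likewise, the trial's decrease is fixed before $\varepsilon'_\ell$ is drawn. Both thresholds have density $8^\ell$. The failure probability is at most $\sum_{\ell\le L'}CL'8^\ell32^{-L'}\le C2^{-L}$. ∎

### A.4 Synchronization of the adaptive decisions

Condition on a realization of the shared variables in $\Omega_L$. Let $T=t_{L'}\le CL$ be the population's trigger time, and let $\nu_*$ be the stable state it has reached. The symbol $\Lambda$ denotes a quantity $e^{CL}$, where $C$ may increase between lines.

Let $\Psi$ list the components of $R,\phi,\psi,\zeta$, together with all $\nabla f\cdot\nabla f'$ for $f,f'\in\{R,\phi_1,\dots,\phi_q\}$. On $\mathcal N$, each of $F,M,\mathcal D,\Sigma,\mathcal E$ is a Lipschitz function of $\int\Psi\,d\nu$. Define
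$$\Gamma=\sup\Big|\langle\Psi(Y_t)\rangle_N-\int\Psi\,d\mu_t\Big|,$$
where the supremum runs over the whole population path and its first $L'$ trials.

**Lemma A.7 (Identical jumps).** *If $N\ge\Lambda$, then with conditional probability at least $1-2^{-L}$ the following hold. We have $\Gamma\le\Lambda N^{-1/2}$. The systems accept the same jumps before $T$ and none afterwards. Both stay in $\{\mathcal E\le\delta_1\}$ after $T$. For all $t\ge0$,*
$$\max_i|X_t^i-Y_t^i|+\Big|\int\Psi\,d(\rho_t^N-\mu_t)\Big|\le\Lambda e^{Ct}N^{-1/2}. \tag{11}$$

*Proof.* **Step 1: sampling error.** On each flow segment, the supremum is at most the initial error plus the integral of the norm of its derivative. Both the error and its derivative are centered averages of i.i.d. vectors.

Before $T$ and during the first $L'$ trials, these vectors are bounded by $\Lambda$, by (5). After $T$, (9) bounds the differentiated vectors by $\Lambda e^{-c_0(t-T)}$. Hence $\mathbb E\Gamma\le\Lambda N^{-1/2}$, and Markov's inequality gives the first claim.

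**Step 2: errors while the decisions agree.** We have $|\Psi(x)-\Psi(y)|\le C(|x|+|y|)|x-y|$, and both $\rho^N_t$ and $\mu_t$ have bounded second moments. Therefore
$$\Big|\int\Psi\,d(\rho^N_t-\mu_t)\Big|\le C(r_t+\Gamma).$$
Between jumps,
$$\tfrac d{dt}|X^i-Y^i|\le C|X^i-Y^i|+C(r_t+\Gamma)|X^i|.$$

Euler's identity and linear independence give $\Sigma(\sigma)\succ0$. By (5), $\Sigma(\mu_t)\succeq\Lambda^{-1}I$ for $t\le T$. For positive semidefinite matrices,
$$\|\Sigma_1^{1/2}-\Sigma_2^{1/2}\|\le\|\Sigma_1-\Sigma_2\|\big/\sqrt{\lambda_{\min}(\Sigma_2)}.$$
Clipping is $1$-Lipschitz. So after a jump, the distance of pair $i$ is at most $\frac32|X^i-Y^i|+\Lambda(r_t+\Gamma)|X^i|$, with all terms evaluated before the jump.

Boundedly many jumps are accepted, and errors from discarded trials do not accumulate. Taking root mean squares and applying Grönwall's inequality gives $r_t\le\Lambda e^{Ct}\Gamma$. Substituting this back and using (5) gives (11), on the path and in trials, as long as the decisions agree.

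**Step 3: the decisions agree.** For $N\ge\Lambda$, the bound (11) makes the tested quantities of the two systems differ by less than $32^{-L'}$. By induction over the tests, all decisions agree up to the trigger at $T$. At that time (11) puts the particle state in the trap of $\nu_*$. Lemma A.5(3) now applies to both systems. ∎

### A.5 Averaged stability of the angular flow

Let $(m_t)_{t\ge0}$ be a $C^1$ path. Let $\Theta_t$ be the flow of $\dot u=-\nabla_{\mathbb S}V_{m_t}(u)$ from time $0$, and put $\Theta_{i,i+1}=\Theta_{i+1}\circ\Theta_i^{-1}$.

**Lemma A.8 (Shadowing for the time-dependent flow).** *Let $V_{m_*}$ be Morse–Smale. There are $\delta_2,C>0$ such that the following holds whenever $\sup_t|m_t-m_*|\le\delta_2$. Every sequence $u'_0,\dots,u'_n$ with $\operatorname{dist}(u'_{i+1},\Theta_{i,i+1}(u'_i))\le\epsilon$ lies within $C\epsilon$ of an exact orbit $(\Theta_i(\tilde u))_{i\le n}$.*

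*Proof.* We may assume $\epsilon\le\delta_2$, since otherwise the claim holds with a large $C$. Let $f$ be the time-one map for $V_{m_*}$. Each $\Theta_{i,i+1}$ is within $C\delta_2$ of $f$ in $C^1$. By Fact 5.2, $(u'_i)$ lies within $C\delta_2$ of an $f$-orbit $(o_i)$.

In exponential charts at the $o_i$, exact orbits solve
$$\mathcal Ly=\mathcal R(y),\qquad(\mathcal Ly)_i=y_{i+1}-\mathrm Df(o_i)y_i .$$
In the supremum norm, $\mathcal R$ is $O(\delta_2)$-Lipschitz on any ball of radius $O(\delta_2)$, uniformly in $n$.

**Step 1: solve the linear problem.** We follow Pilyugin and Tikhomirov (2010). Given $w$, take any $y$ with $\mathcal Ly=w$. As $s\downarrow0$, the points $\exp_{o_i}(sy_i)$ form a pseudo-orbit of $f$ with error $s\|w\|_\infty+O(s^2)$. Fact 5.2 gives an orbit $\exp_{o_i}(sy_i^s)$ with $\|y^s-y\|_\infty\le C_{\rm sh}\|w\|_\infty+O(s)$. A subsequential limit $y^0$ satisfies $\mathcal Ly^0=0$. So $v=y-y^0$ solves $\mathcal Lv=w$ with $\|v\|_\infty\le C_{\rm sh}\|w\|_\infty$.

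**Step 2: iterate.** Start from the coordinates $y$ of $(u'_i)$. Their defect $w=\mathcal Ly-\mathcal R(y)$ has norm at most $2\epsilon$. Replacing $y$ by $y-v$, with $v$ from Step 1, changes the defect to $\mathcal R(y)-\mathcal R(y-v)$. For small $\delta_2$, this at least halves its norm. The iterates converge to an exact orbit, after a total correction of at most $4C_{\rm sh}\epsilon$. ∎

Define the oscillation
$$\omega_{n,\epsilon}(u)=\operatorname{diam}\Theta_n\big(\{u'\in\mathbb S:|u'-u|\le\epsilon\}\big).$$

**Lemma A.9 (Subexponential average oscillation).** *Suppose $|m_0|+\int_0^\infty|\dot m_t|dt\le C_0$. For every $\gamma>0$ there is $C_\gamma$, depending only on $\gamma$, $C_0$ and the model, such that*
$$\int\omega_{n,\epsilon}\,d\sigma\le C_\gamma e^{\gamma n}\epsilon\qquad\text{for all integers }n\ge0\text{ and all }\epsilon>0 .$$

*Proof.* **Step 1: reduce to preimages of slices.** Let $Z_{j,y}$ be the set of points of $\mathbb S$ whose $j$th coordinate is $y$. Each coordinate of $\Theta_n$ maps a spherical cap onto an interval. Hence
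$$\omega_{n,\epsilon}(u)\le\sum_{j=1}^d\int_{-1}^1\mathbf 1\big\{\operatorname{dist}(u,\Theta_n^{-1}Z_{j,y})\le\epsilon\big\}\,dy ,$$
with Euclidean distance. By Fubini's theorem, it suffices to bound the volume of the $\epsilon$-neighborhood of $\Theta_n^{-1}Z_{j,y}$ by $C_\gamma e^{\gamma n}\epsilon$. For $d=2$ this set has at most two points, so assume $d\ge3$.

Call a map $[0,1]^{d-2}\to\mathbb S$ a *chart* if its derivatives of orders $1,\dots,s$ are bounded by $\rho\le1$. The $\epsilon$-neighborhood of its image has volume at most $C\epsilon$. We will choose $s$ and $\rho$ and cover $\Theta_n^{-1}Z_{j,y}$ by $C_\gamma e^{\gamma n}$ charts.

**Step 2: pull a chart back over one block.** Split $[0,n]$ into $\lceil n/\tau\rceil$ blocks of length at most $\tau$. The backward flow map over a block, extended zero-homogeneously, has first derivative at most $e^{C\tau}$ on $\mathbb S$. Here $C$ does not depend on $s$. Its derivatives up to order $s$ are at most $C(s,\tau)$.

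Compose this map with a chart. In the chain rule, each term involving a higher derivative of the flow map carries a factor $\rho^2$. For $\rho=\rho(s,\tau)$ small, all derivatives of the composition up to order $s$ are therefore at most $2e^{C\tau}\rho$.

Rescale by $1/\rho$ and apply Fact 5.3. The part of the image inside any given ball of radius $\rho$ is covered by $C_se^{Cd\tau/s}$ charts. Choose $s$ with $Cd/s\le\gamma/4$, then an integer $\tau$ with $\log C_s\le\gamma\tau/4$, and then $\rho$. The count is at most $e^{\gamma\tau/2}$.

**Step 3: count itineraries.** Along any orbit, $\frac d{dt}V_{m_t}(u_t)\le-|\dot u_t|^2+C|\dot m_t|$. So $\int_0^\infty|\dot u|^2dt\le C$, and the orbit has length at most $C\sqrt n$ on $[0,n]$.

Fix a finite $\rho/2$-net of $\mathbb S$. At each block endpoint, record a net point within $\rho$ of the orbit. Keep the previous point when possible, and otherwise take a nearest one. Each change requires the orbit to travel at least $\rho/2$, so there are at most $C_\gamma\sqrt n$ changes. The number of possible itineraries is thus at most
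$$\big(C_\gamma(n+1)\big)^{C_\gamma\sqrt n+1}\le C'_\gamma e^{\gamma n/2}.$$

**Step 4: combine the counts.** Each slice is a round sphere of radius at most one, so it is covered by $C_\gamma$ charts. For a fixed itinerary, apply Step 2 backward through the blocks, using the recorded balls. The starting points of orbits that follow this itinerary and end in $Z_{j,y}$ are covered by $C_\gamma e^{\gamma n/2}$ charts. Summing over itineraries finishes the proof. ∎

### A.6 Proof of Theorem 3.3

Take $L=\max\{\ell_0,\lceil\log_2(C/p)\rceil\}$, so that each $\Lambda$ is at most $p^{-C}$. Lemmas A.5–A.7 give (a). Lemma A.2 then gives (b).

Before $T$, part (c) follows from (11). Move the time origin to $T$, and write $m_t=M(\mu_t)$ and $m^N_t=M(\rho^N_t)$. By (3) and Lemma A.2, the path $m_t$ satisfies the hypotheses of Lemmas A.8 and A.9 with deterministic constants. Fix $\gamma=c_0/2$ and define
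$$\Delta(t)=\Lambda N^{-1/2}+\sup_{s\le t}|m^N_s-m_s| .$$
By (5) and (11), we can take $\Lambda$ here so that the directions and log-radii of each pair initially differ by at most $\Delta(0)$.

**Step 1: sample the oscillation.** Let $u_t^i$ and $u_t'^i$ be the directions of $Y_t^i$ and $X_t^i$. The $u_0^i$ are conditionally i.i.d. with density at most $\Lambda$. By Lemma A.9, $\omega_{n,\epsilon}(u^i_0)\in[0,2]$ has mean at most $\Lambda e^{\gamma n}\epsilon$.

By Chebyshev's inequality, its sample average exceeds twice this bound with probability at most $2/(Ne^{\gamma n}\epsilon)$. Sum over $n\ge0$ and over $\epsilon=2^jN^{-1/2}$, $j\ge0$, and use monotonicity in $\epsilon$. Outside an event of probability $CN^{-1/2}$,
$$\langle\omega_{n,\epsilon}(u_0)\rangle_N\le\Lambda e^{\gamma n}\epsilon\qquad\text{for all }n\ge0\text{ and }\epsilon\ge N^{-1/2}. \tag{12}$$

**Step 2: bound the mean paired error.** The sequence $u'^i_0,\dots,u'^i_n$ is a pseudo-orbit of the population angular flow, with error at most $C\Delta(n)$. Lemma A.8 gives
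$$|u_n'^i-u_n^i|\le C\Delta(n)+\omega_{n,C\Delta(n)}(u_0^i).$$
By (12), and by Grönwall's inequality between integer times, $\langle|u'_t-u_t|\rangle_N\le\Lambda e^{\gamma t}\Delta(t)$ for all $t$.

By (4), the log-radii of a pair differ by at most $\Delta(0)+C\int_0^t(|u'_s-u_s|+\Delta(s))ds$. By (5) and (9), all radii are at most $\Lambda$. Therefore
$$\langle|X_t-Y_t|\rangle_N\le\Lambda e^{\gamma t}\Delta(t). \tag{13}$$

**Step 3: close the feedback loop.** Let $(b_t,a_t)$ and $(b^N_t,a^N_t)$ be the coordinates of the two systems. Since $\zeta$ is flat, (6) and (9) give
$$|\zeta(X^i_t)-\zeta(Y^i_t)|\le\Lambda e^{-c_0t}|X^i_t-Y^i_t|.$$
With (13) and the bound on $\Gamma$, there is a fixed $\Lambda_1=e^{CL}$ such that
$$|a_t^N-a_t|\le\Lambda N^{-1/2}+\Lambda_1e^{-c_0t/2}\Delta(t). \tag{14}$$

For any $t\ge t'\ge0$, (8) gives
$$\|b_t^N-b_t\|\le\|b_{t'}^N-b_{t'}\|+C\sup_{t'\le s\le t}|a^N_s-a_s| .$$
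Recall that $M$ is linear in $(b,a)$, and use (11) up to time $t'$. Then
$$\Delta(t)\le\Lambda e^{Ct'}N^{-1/2}+C\Lambda_1e^{-c_0t'/2}\Delta(t).$$
Choose $t'=O(L)$ so that the last coefficient is at most $1/2$. This gives $\sup_t\Delta(t)\le\Lambda N^{-1/2}$.

By (14) and (8), the same bound holds for $a^N-a$ and $b^N-b$. Since $F$ is a smooth function of $(b,a)$, the first estimate in (c) follows.

**Step 4: the root mean square error.** By (9), $|\dot X^i-\dot Y^i|\le\Lambda e^{-c_0t}$. The flow equations also give $|\dot X^i-\dot Y^i|\le C|X^i-Y^i|+\Lambda\Delta(t)$. Multiplying these two bounds and using (13),
$$\langle|\dot X_t-\dot Y_t|^2\rangle_N\le\Lambda e^{-c_0t/2}N^{-1/2}.$$
By Minkowski's inequality,
$$\sup_tr_t\le r_0+\int_0^\infty\langle|\dot X_t-\dot Y_t|^2\rangle_N^{1/2}dt\le\Lambda N^{-1/4}.$$

The total failure probability is at most $C2^{-L}+CN^{-1/2}\le p$. ∎

## Appendix B: Genericity of Regular Objectives

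*Proof of Proposition 3.2.* **Step 1: density of (R1)–(R3).** Let $P$ range over the restrictions to $\mathbb S$ of polynomials of degree at most $3q+2$. These realize arbitrary two-jets at any $q+1$ distinct points. For $k\le q+1$, $w\in\mathbb R^k$ and distinct $u_1,\dots,u_k\in\mathbb S$, put
$$V^P_{w,u}=R+P+\Big\langle\nabla G\Big(\sum_jw_j\phi(u_j)\Big),\phi\Big\rangle,\qquad E_k(w,u)=\big(\nabla V^P_{w,u}(u_j)\big)_{j\le k}\in\mathbb R^{dk}.$$

The map from $P$ to the two-jets of $V^P_{w,u}$ at the $u_j$ is affine and onto. The space of pairs $(w,u)$ has dimension $dk$. By parametric transversality, almost every $P$ has the following properties for all $k\le q+1$.

1. Zero is a regular value of $E_k$.
2. No zero of $E_k$ has a vanishing weight.
3. At each zero, every $u_j$ is a nondegenerate critical point of $V^P_{w,u}|_{\mathbb S}$.

For the last two, the excluded configurations satisfy at least $dk+1$ independent conditions.

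Take such a $P$, as small as desired. Let $\nu$ be stationary for the regularizer $R+P$, and let $Z\supset\operatorname{supp}\nu$ be the zero set of $\nabla V$ on $\mathbb S$. By Carathéodory's theorem for cones, $M(\nu)=\sum_{j\le k}w_j\phi(u_j)$ with $k\le q$, distinct $u_j\in Z$, and $w_j>0$.

Any further point of $Z$ would give a zero of $E_{k+1}$ with a vanishing weight. So $Z=\{u_1,\dots,u_k\}$. The weights of $\nu$ itself then give a zero of $E_k$, and they are positive by property 2. This is (R1), and property 3 is (R2). At $x_j=\sqrt{w_j}u_j$ we have $\nabla f_k(x)=(\sqrt{w_j}\,\nabla V^P_{w,u}(u_j))_j$, so property 1 gives (R3).

**Step 2: openness.** Let $R$ satisfy (R1)–(R3), let $R_n\to R$, and let $\nu_n$ be stationary states in the corresponding sets $\mathcal N$. The level defining $\mathcal N$ is continuous in $R$. Along a subsequence, $\nu_n$ converges to a stationary $\nu_*\in\mathcal N$ for $R$, and the potentials $V_n$ converge in $C^\infty$.

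By (R1) and (R2), for large $n$ the field $\nabla V_n$ has at most one zero on $\mathbb S$ near each atom of $\nu_*$, and none elsewhere. Weak convergence forces such a zero to exist and to carry mass. So $\nu_n$ is the continuation of $\nu_*$ given by the implicit function theorem, and it satisfies (R1)–(R3).

If the $\nu_n$ are stable, so is $\nu_*$. By the openness in Fact 5.1, (R4) also persists.

**Step 3: density of (R4).** Near an $R$ satisfying (R1)–(R3), every stable state in $\mathcal N$ is the continuation of one of finitely many stable states. For each continuation, the Morse–Smale property is open in the regularizer. It suffices to show that it is dense.

Let $V$ be the potential of the continuation. Its atoms are nondegenerate local minimizers of $V|_{\mathbb S}$. Choose small balls about them on which $V$ is strongly convex and across whose boundaries the flow points strictly inward. Fix a cutoff $\chi$ that vanishes near the atoms and equals one outside these balls.

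By Fact 5.1, there is an arbitrarily small $h$ such that $V+h$ is Morse–Smale. Then $V+\chi h$ is also Morse–Smale. Indeed, each ball is attracted to a single sink, transversality with the basin of a sink is automatic, and all other connecting orbits avoid the balls. Adding $\chi h$ to the regularizer keeps the state stationary and changes its potential to $V+\chi h$. ∎

## Appendix C: The Planar Model

*Proof of Proposition 4.1.* Fix an integer $k>\max\{4,6/\epsilon\}$ and let $\beta\le1/10$.

**Step 1: regularity and absence of jumps.** For every state, $\int V_{M(\nu)}d\nu=\int R\,d\nu+\beta m^2\ge F\ge\nu(\mathbb S)$. Since $|\nabla V|\ge2|V|$ on $\mathbb S$, Cauchy--Schwarz gives $\mathcal D\ge4F$. So zero is the only stationary state. Its potential is the positive Morse function $R$ on the circle, and $F$ is regular.

At a trigger, $0\le F\le64^{-\ell}<\varepsilon'_\ell$. Both systems therefore discard every trial.

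The mass is nonincreasing, so $|m|\le1$ and $1/2\le V_m\le4$ on $\mathbb S$. All radii lie in $[e^{-8t},e^{-t}]$. By symmetry $M(\mu_t)=0$. With $m_t^N=M(\rho^N_t)$, the reference and particle angles solve
$$\dot\alpha=k\sin k\alpha,\qquad\dot{\tilde\alpha}=k\sin k\tilde\alpha-\beta m_t^N\cos\tilde\alpha .$$

**Step 2: the forcing has order $N^{-1/2}$.** Define $t_N$ by $e^{k^2t_N}=N^{1/2-1/k}$. Put $I(f)=\int_0^{t_N}e^{-k^2t}f_t\,dt$ and $\hat m_t=\langle\phi(Y_t)\rangle_N$. For $t\le t_N$, Grönwall's inequality and (4) give
$$|\tilde\alpha_t-\alpha_t|\le\beta e^{k^2t}I(|m^N|),\qquad\big|\log|X_t|^2-\log|Y_t|^2\big|\le8\beta e^{k^2t}I(|m^N|).$$
Hence $|m_t^N-\hat m_t|\le9\beta e^{(k^2-2)t}I(|m^N|)$. Integrating and using $\beta\le1/10$,
$$I(|m^N|)\le2I(|\hat m|),\qquad I(|m^N-\hat m|)\le10\beta I(|\hat m|).$$

The process $\hat m$ does not depend on $\beta$, and $\mathbb EI(|\hat m|)\le N^{-1/2}$. The variable $I(\hat m)$ is an average of bounded centered i.i.d. terms. They converge uniformly to $\int_0^\infty e^{-k^2t}\phi(Y_t)dt$, which has the sign of $\sin\alpha_0$ because $0$ and $\pi$ are equilibria. So $\sqrt NI(\hat m)$ has a nondegenerate Gaussian limit.

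We can therefore choose $c_1>0$, and then $\beta\le c_1/100$, such that for large $N$, with probability at least $0.8$,
$$|I(m^N)|\ge c_1N^{-1/2},\qquad I(|m^N|)\le20N^{-1/2}.$$

**Step 3: particles near the separatrix.** With probability tending to one, at least $\sqrt N/4$ particles have $|\alpha_0|\le N^{-1/2}$. For these, both angles are $O(e^{k^2t}N^{-1/2})$ on $[0,t_N]$. Linearizing at zero and using Duhamel's formula,
$$e^{-k^2t_N}(\tilde\alpha_{t_N}-\alpha_{t_N})=-\beta I(m^N)+O(N^{-1/2-2/k}).$$
Since $e^{-8t_N}\ge N^{-1/k}$, each such pair has $|X_{t_N}-Y_{t_N}|\ge cN^{-2/k}$. Thus
$$r_{t_N}\ge cN^{-1/4-2/k},\qquad\langle|X_{t_N}-Y_{t_N}|^3\rangle_N\ge cN^{-1/2-6/k}.$$
Theorem 3.3 with $p=0.1$ gives $r_{t_N}^3\le CN^{-3/4}$. Hence $\mathfrak S_{t_N}\ge cN^{1/4-6/k}$.

**Step 4: curvature.** Test the sampled Hessian on the tangential direction of one of these particles. For $t\le t_N$ and large $N$,
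$$\kappa_t\le2R(\alpha_t)+R''(\alpha_t)+O(1/N)\le7-k^2 .$$
So $\mathfrak C_{t_N}\ge ce^{(k^2-7)t_N}\ge cN^{1/2-2/k}$.

All these bounds hold together with probability at least $0.7-o(1)$. Since $6/k<\epsilon$, the proposition follows. ∎
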